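# ESTIMATION OF THE STRUCTURAL FUNCTION OF A MULTIVARIATE DENSITY USING MOMENTS: MINIMAX RATES AND THE MORSE–SARD THRESHOLD

Claude

*Autonomous unpublished manuscript*

## Summary

The Shannon entropy of a density $f$ is the mean of $-\ln f(\boldsymbol X)$. We determine how accurately the whole distribution of this variable can be estimated from $n$ independent observations. The density belongs to a Hölder ball of smoothness $s>0$ on a $p$-dimensional cube or sphere, and it may vanish or have flat parts. The minimax risk in the first Wasserstein distance has the exact order $n^{-s/(2s+p)}\ell_n^{-(s+p)/(2s+p)}$, where $\ell_n=\ln n$ if $s<p$, $\ell_n=\ln\ln n$ if $s=p\ge2$, and $\ell_n=1$ otherwise. The same rate holds for the decreasing rearrangement of $f$ in every $L_q$ with $1\le q<\infty$. It is attained by inverting estimates of the moments $\int f^k$, and can be attained when $s$ is only known to lie in a compact subinterval of $(0,\infty)$. The iterated logarithm arises from a quantitative form of the Morse–Sard theorem.

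*Key words:* decreasing rearrangement; information spectrum; minimax rate; moment-recovered estimates; Shannon entropy.

## 1. Introduction

Let $f$ be the probability density function (pdf) of the torsional angles of a molecule, with respect to the uniform distribution $\lambda$ on their range. Up to a scale factor and an additive constant, $-\ln f$ is the effective potential energy. Its mean is the Shannon entropy

$$H(f)=-\int f\ln f\,d\lambda .$$

Other thermodynamic quantities depend on more than the mean. They are determined by either of the structural functions of Khmaladze (1988),

$$G_f(u)=\lambda\{f>u\},\qquad Q_f(u)=\int I\{f>u\}\,f\,d\lambda . \tag{1}$$

The first is the integrated density of states, and its generalized inverse is the decreasing rearrangement $f^*$ on $[0,1]$. The second describes the law of $-\ln f(\boldsymbol X)$ for $\boldsymbol X\sim f$, known as the information spectrum.

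Mnatsakanov, Li & Harner (2011) constructed entropy estimators on the sphere and the cube from moment-recovered approximations. Their consistency argument identifies the limit law of the estimated log-density through $Q_f$, and then keeps only its mean. We ask how well $G_f$ and $Q_f$ themselves can be estimated, using the distances

$$d_q(f,g)=\|f^*-g^*\|_q,\qquad d_{\ln}(f,g)=\int_0^\infty|Q_f(u)-Q_g(u)|\,\frac{du}{u}. \tag{2}$$

If $\boldsymbol U\sim\lambda$, then $d_q$ is the Wasserstein distance $W_q$ between the laws of $f(\boldsymbol U)$ and $g(\boldsymbol U)$. In particular,

$$d_1(f,g)=\|G_f-G_g\|_1=\sup_{\Phi\ 1\text{-Lipschitz}}\Big|\int\Phi(f)\,d\lambda-\int\Phi(g)\,d\lambda\Big| .$$

Similarly, $d_{\ln}$ is the distance $W_1$ between the information spectra, and it bounds $|H(f)-H(g)|$.

For multinomial models with many cells, consistent estimators of the structural function were given by Klaassen & Mnatsakanov (2000) and van Es, Klaassen & Mnatsakanov (2003). The closest earlier result is due to Han, Jiao & Weissman (2018), following Valiant & Valiant (2011). They showed that moment matching estimates a sorted discrete distribution more accurately than the unsorted one, by a logarithmic factor, until the error reaches about $n^{-1/3}$.

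For a density of smoothness $s$, rearranging an optimal density estimate gives the rate $n^{-s/(2s+p)}$. Logarithmic improvements are known for individual nonsmooth functionals. See Lepski, Nemirovski & Spokoiny (1999) and Han, Jiao & Mukherjee (2020) for norms in the white noise model, Butucea, Mougeot & Tribouley (2007) for the excess mass, and Han, Jiao, Weissman & Wu (2020) for the entropy. The matching bounds for the $L_1$-norm and the entropy in these papers concern smoothness measured by an integral norm, and a logarithmic gap remains there for Hölder balls. We know of no earlier minimax result for the whole structural function of a smooth density.

The aim of this article is to find the minimax rate in the distances (2), with the exact logarithmic factor, for every smoothness and dimension. The structural function turns out to be easier to estimate than the density exactly when $s<p$ or $s=p\ge2$. The exponent at $s=p$ is $1/3$, as in the discrete problem. For smooth densities, however, the answer depends on how many plateaus of different heights a function can have, a question that goes back to Whitney (1935), Morse (1939) and Sard (1942).

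Section 2 contains the construction and the main theorems for the cube. Section 3 treats the sphere, Section 4 gives an example, and Section 5 discusses the results. The proofs are collected in the Appendix.

## 2. Estimation on the unit cube $[0,1]^p$

Fix $s>0$, $p\ge1$, $L>1$ and $1\le q<\infty$, and put $\bar s=\lceil s\rceil-1$. Let $\mathcal H=\mathcal H(s,L)$ be the class of pdfs on $[0,1]^p$ such that

$$|D^\alpha f|\le L\quad(|\alpha|\le\bar s),\qquad |D^\alpha f(\boldsymbol x)-D^\alpha f(\boldsymbol y)|\le L|\boldsymbol x-\boldsymbol y|^{s-\bar s}\quad(|\alpha|=\bar s).$$

We observe i.i.d. vectors $\boldsymbol X_1,\dots,\boldsymbol X_n$ with pdf $f\in\mathcal H$. Define

$$r_n=n^{-\frac{s}{2s+p}}\;\ell_n^{-\frac{s+p}{2s+p}},\qquad 
\ell_n=\begin{cases}\ln n,& s<p,\\ \ln\ln n,& s=p\ge2,\\ 1,& s>p\ \text{ or }\ s=p=1.\end{cases} \tag{3}$$

The letters $c$ and $C$ denote positive constants that depend only on $s,p,L,q$ and may change from line to line. Throughout, $n$ is sufficiently large.

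**Inversion of the moments.** The variable $f(\boldsymbol U)$ has moments $\mu_k=\int f^k d\lambda$. Fix an even pdf on $\mathbb R$ whose Fourier transform is infinitely differentiable and supported in $[-1,1]$. Let $Y$ have this pdf and be independent of $\boldsymbol U$. The distribution function $\Psi$ of $Y$ is entire. Hence, for $\Omega>0$,

$$\bar G_f(u):=\mathrm P\{f(\boldsymbol U)+Y/\Omega>u\}=\int\Psi\big(\Omega(f-u)\big)d\lambda=\sum_{k\ge0}\frac{\Omega^k}{k!}\Psi^{(k)}(-\Omega u)\,\mu_k . \tag{4}$$

This is a moment-recovered approximation of $G_f$ with resolution $1/\Omega$.

**Estimation of the moments.** Given $1\le K\le n$, let $h=2^{-J}$ be the smallest power of two with $nh^{2s+p}\ge K$, and put

$$\Omega=Kh^{-s},\qquad T=\lceil C_0K\rceil, \tag{5}$$

where $C_0$ is the constant of Lemma 1 below. The dyadic cubes of side $h$ are called cells. Let $\Pi_j(\boldsymbol x,\boldsymbol y)$ be the kernel of the orthogonal projection onto the functions that are polynomials of degree at most $\bar s$ on every dyadic cube of side $h2^{-j}$. Form the Abel mean

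$$R_z(\boldsymbol x,\boldsymbol y)=(1-z)\sum_{j\ge0}z^j\,\Pi_j(\boldsymbol x,\boldsymbol y).$$

Draw an independent Poisson variable $N$ with mean $n'=n/2$, and use $\boldsymbol X_1,\dots,\boldsymbol X_N$. If $N>n$, the final estimate is taken to be the uniform pdf. This event has probability at most $e^{-cn}$, and the losses (2) are bounded on $\mathcal H$. We may therefore analyse the procedure as if the data were a Poisson process of intensity $n'f$, and we do so from now on.

Write $\mathcal S_TF=\sum_{t=0}^TF^{(t)}(0)/t!$ for the Taylor polynomial of $F(z)$ evaluated at $z=1$. Put $\hat\mu_0=1$ and

$$\hat\mu_k=\mathcal S_T\Big[\frac1{n'^{\,k}}\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\int\prod_{l=1}^kR_z(\boldsymbol x,\boldsymbol X_{i_l})\,d\lambda(\boldsymbol x)\Big],\qquad 
\widehat G(u)=\sum_{k=0}^N\frac{\Omega^k}{k!}\Psi^{(k)}(-\Omega u)\,\hat\mu_k . \tag{6}$$

The operator $\mathcal S_T$ limits the sum of the resolution levels used by the $k$ factors. Truncations of this kind were used for statistics of fixed order by Kerkyacharian & Picard (1996) and Robins *et al.* (2008). Here one truncation serves all orders at once.

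To describe the error of $\widehat G$, define for every cell $I$

$$w_I(u)=\int_I\frac{\Omega\,d\lambda(\boldsymbol x)}{(1+\Omega|f(\boldsymbol x)-u|)^2},\qquad\text{and put}\qquad \Theta=\int_{\mathbb R}\Big(\sum_Iw_I(u)^2\Big)^{1/2}du .$$

The number $\Theta$ is small when a typical value of $f$ is shared by many cells.

**Lemma 1.** *There are constants $C_0,C_1$, independent of $n$ and $K$, such that for every $f\in\mathcal H$ we have $\widehat G-\bar G_f=\beta+\sum_ID_I$. Here $\beta$ is a nonrandom function, the $D_I$ are independent centred random functions, and*

$$\|\beta\|_1\le \frac{Ce^{-K}}{\Omega},\qquad \big(\mathrm E D_I(u)^2\big)^{1/2}\le \frac{e^{C_1K}}{\Omega}\,w_I(u).$$

**Lemma 2.** *For every $f\in\mathcal H$ we have $\Theta\le2$ and $\Theta\le C(Kh^{p-s})^{1/2}$. If $s=p\ge2$ and $J\ge1$, then also*

$$\Theta\le CK^{1/2}J^{-1/(4p)} . \tag{7}$$

Inequality (7) is a quantitative statement of Morse–Sard type at the borderline smoothness. For the qualitative theorem at this smoothness see Bates (1993), and for near-critical values see Yomdin (1983).

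**The final estimator.** With a sufficiently small constant $c_0>0$, take

$$K=\begin{cases}\max\{1,\ c_0(1-s/p)\ln n\},& s<p,\\ \max\{1,\ c_0\ln\ln n\},& s=p\ge2,\\ 1&\text{otherwise.}\end{cases} \tag{8}$$

Then $1/\Omega$ is of order $r_n$. To handle small values of $f$, we repeat the construction with $K^\circ=\max\{1,c_0\ln n\}$ and mark the resulting objects by $^\circ$. Let $\tilde f=n'^{-1}\sum_{i\le N}\Pi_0(\cdot,\boldsymbol X_i)$. We define $\hat f_n$ as a measurable minimizer, over the compact set $\mathcal H\subset C([0,1]^p)$, of the continuous criterion

$$\mathcal M(g)=e^K\Omega\,\|\bar G_g-\widehat G\|_1+h^{-s}\|g-\tilde f\|_{2q}+\Omega^\circ\int_{1/\Omega^\circ}^L\Big|\int_{-\infty}^u(\bar G^\circ_g-\widehat G^\circ)\,dv\Big|\frac{du}{u}. \tag{9}$$

**Theorem 1.** *For all $s>0$, $p\ge1$, $L>1$ and $1\le q<\infty$,*

$$\sup_{f\in\mathcal H}\mathrm E\{d_q(\hat f_n,f)+d_{\ln}(\hat f_n,f)\}\le Cr_n .$$

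**Theorem 2.** *For the same parameters, all estimators $\hat\varphi$ of $f^*$ and $\widehat Q$ of $Q_f$ satisfy*

$$\sup_{f\in\mathcal H}\mathrm E\|\hat\varphi-f^*\|_q\ge cr_n,\qquad \sup_{f\in\mathcal H}\mathrm E\int_0^\infty|\widehat Q-Q_f|\,\frac{du}u\ge cr_n .$$

*Both bounds remain true if $f$ is also required to take values in $[1/2,2]$ and to be constant near the boundary of the cube.*

**Theorem 3.** *Given $p,L,q$ and $0<s_0<s_1<\infty$, there is one estimator, not depending on $s$, that satisfies the bound of Theorem 1 for every $s\in[s_0,s_1]$. The constant may now also depend on $s_0$ and $s_1$.*

**Remark 1.** Let $\Phi$ be a fixed 1-Lipschitz function. Up to an error $C/\Omega^\circ$, the functional $\int\Phi(f)d\lambda$ equals

$$\mathrm E\Phi(Y/\Omega^\circ)+\int\Phi'(u)\{\bar G^\circ_f(u)-\Psi(-\Omega^\circ u)\}\,du .$$

By (15) and (16) in the Appendix, substituting $\widehat G^\circ$ gives risk at most $C/\Omega^\circ$. Thus a single Lipschitz functional can be estimated at the rate (3) with $\ell_n=\ln n$ for every $s$. When $s\ge p$, estimating all of them simultaneously is strictly harder.

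## 3. Estimation on the unit sphere $\mathbf S^p$

Let $\lambda$ be the uniform distribution on $\mathbf S^p\subset\mathbb R^{p+1}$. Let $\mathcal H(s,L)$ now consist of the pdfs that are restrictions of functions on $[-1,1]^{p+1}$ obeying the derivative bounds of Section 2.

Central projection of the faces of this cube cuts the sphere into $2p+2$ congruent pieces. On a face, $\lambda$ has a smooth positive density. The map formed by its successive conditional distribution functions is a smooth diffeomorphism onto $[0,1]^p$ that makes this density constant. Up to null sets, the sphere is thereby identified with $2p+2$ unit cubes, each carrying Lebesgue measure divided by $2p+2$. We define the cells and projections on these cubes and use (6) and (9) as before.

**Corollary.** *Theorems 1 and 3 and the two inequalities of Theorem 2 hold on $\mathbf S^p$ with the same rate $r_n$.*

## 4. Worked example

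Suppose that a molecule has $p$ torsional angles, rescaled to $[0,1]$, and that their periodic pdf has a Lipschitz gradient, so that $s=2$. The last assertion of Theorem 2 shows that periodicity does not change the rate. The minimax error for the energy distribution is as follows.

| Number of angles | Minimax error in $d_{\ln}$ |
|---|---|
| $p=1$ | $n^{-2/5}$ |
| $p=2$ | $n^{-1/3}(\ln\ln n)^{-2/3}$ |
| $p\ge3$ | $n^{-2/(p+4)}(\ln n)^{-(p+2)/(p+4)}$ |

The molecule studied by Mnatsakanov *et al.* (2011) has two torsional angles. Under this standard smoothness assumption it falls in the critical case, as do directional data on $\mathbf S^2$.

## 5. Discussion and conclusion

The results have the following features.

(i) The upper and lower bounds agree up to constants for every $s$ and $p$.

(ii) No positive lower bound on $f$ and no condition on its level sets or critical points is needed.

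(iii) One estimate controls all Lipschitz integral functionals and the information spectrum at the same time.

(iv) For $G_f$ in the $L_1$-norm, the explicit statistic $\widehat G$ already attains the optimal rate, so the minimization in (9) can be omitted.

There are also limitations. The radius $L$ is assumed known, and the constants have not been optimized. The series (6) involves heavy cancellation, and we have not studied its numerical behaviour. Finally, we do not claim that $H(\hat f_n)$ is optimal when only the entropy is wanted, since the mean of the information spectrum can be easier to estimate than its law.

## APPENDIX: The Proofs of Theorems

In the upper bounds expressed through $K$, $h$ and $\Omega$, all constants can be taken uniform for $s$ in a compact subset of $(0,\infty)$.

**Proof of Lemma 1.** We begin with an identity for the Poisson process. Let $\Phi$ be an entire function of exponential type, and let $g$ be a bounded complex function. Put $\theta=\int gf\,d\lambda$, $v=n'^{-1}\int|g|^2f\,d\lambda$ and

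$$Z=\sum_{k\ge0}\frac{\Phi^{(k)}(0)}{k!\,n'^{\,k}}\sum_{i_1,\dots,i_k\ \mathrm{distinct}}\ \prod_{l=1}^k g(\boldsymbol X_{i_l}).$$

Then

$$\mathrm EZ=\Phi(\theta),\qquad \mathrm E|Z-\Phi(\theta)|^2=\sum_{j\ge1}\frac{v^j}{j!}\,|\Phi^{(j)}(\theta)|^2 . \tag{10}$$

Indeed, for $\Phi(y)=e^{\zeta y}$ we have $Z=Z_\zeta=\prod_i\{1+\zeta g(\boldsymbol X_i)/n'\}$. The generating functional of the Poisson process gives

$$\mathrm EZ_\zeta=e^{\zeta\theta},\qquad \mathrm EZ_\zeta\overline{Z_{\zeta'}}=e^{\zeta\theta}\,\overline{e^{\zeta'\theta}}\;e^{\zeta\overline{\zeta'}v}.$$

Every entire function of exponential type is an integral of exponentials over a circle in the $\zeta$-plane (the Borel representation). Expanding the last factor and integrating proves (10).

Next, integrate by parts twice in the Fourier integral for $\Psi^{(j)}$. This gives

$$|\Psi^{(j)}(y)|\le Cj^2e^{|\mathrm{Im}\,y|}(1+|y|)^{-2},\qquad j\ge1,\ y\in\mathbb C. \tag{11}$$

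The kernel $\Pi_j$ is bounded by $C(h2^{-j})^{-p}$ and vanishes unless its arguments lie in the same dyadic cube of side $h2^{-j}$. It reproduces polynomials of degree $\bar s$, so $\|\Pi_jf-f\|_\infty\le Ch^s2^{-js}$. Hence

$$\theta_z(\boldsymbol x)=f(\boldsymbol x)+(1-z)\sum_{j\ge0}z^j(\Pi_jf-f)(\boldsymbol x)$$

is analytic in $|z|<2^s$, and $\theta_1=f$. Put $\rho_0=2^{-p-1}$ and $\rho_1=2^{s/2}$. For $|z|\le\rho_0$, the function $R_z(\boldsymbol x,\cdot)$ is supported in the cell of $\boldsymbol x$, is bounded by $Ch^{-p}$, and has integral $\theta_z(\boldsymbol x)$ against $f$. For $|z|\le\rho_1$ we have $\Omega|\theta_z-f|\le CK$.

Fix $\boldsymbol x$ and $u$, and write $y_0=\Omega(f(\boldsymbol x)-u)$. Since $K\ge1$, inequality (11) shows that for $|\zeta|\le CK$,

$$|\Psi^{(j)}(y_0+\zeta)|\le j^2e^{C'K}(1+|y_0|)^{-2}. \tag{12}$$

Let $Z_z(\boldsymbol x,u)$ be the variable $Z$ built from $\Phi(y)=\Psi(\Omega(y-u))$ and $g=R_z(\boldsymbol x,\cdot)$. By (6) and Cauchy's formula,

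$$\widehat G(u)=\int\mathcal S_TZ_z(\boldsymbol x,u)\,d\lambda(\boldsymbol x),\qquad \mathcal S_TZ_z=\frac1{2\pi i}\oint_{|z|=\rho_0}Z_z\sum_{t=0}^Tz^{-t-1}dz. \tag{13}$$

*Bias.* By (10), the bias of $\mathcal S_TZ_z$ as an estimate of $\Psi(y_0)$ is $\mathcal S_TF$, where

$$F(z)=\Psi(\Omega(\theta_z(\boldsymbol x)-u))-\Psi(y_0).$$

By (12), $|F|\le e^{CK}(1+|y_0|)^{-2}$ on $|z|\le\rho_1$. Since $F(1)=0$, Cauchy's estimates give

$$|\mathcal S_TF|=\Big|\sum_{t>T}\frac{F^{(t)}(0)}{t!}\Big|\le C\rho_1^{-T}e^{CK}(1+|y_0|)^{-2}.$$

Choose $C_0$ so large that $\rho_1^{-T}e^{CK}\le e^{-K}$. Integration in $u$ and $\boldsymbol x$ proves the bound on $\beta=\mathrm E\widehat G-\bar G_f$.

*Variance.* For $|z|=\rho_0$ we have $\Omega^2v\le CK^2/(nh^{2s+p})\le CK$. By (10) and (12),

$$\mathrm{var}\,Z_z\le e^{CK}(1+|y_0|)^{-4}\sum_{j\ge1}\frac{j^4(CK)^j}{j!}\le e^{C'K}(1+|y_0|)^{-4}.$$

By (13), the operator $\mathcal S_T$ multiplies this bound on the standard deviation by at most $2\rho_0^{-T}\le e^{CK}$. Let $D_I(u)$ be the centred integral of $\mathcal S_TZ_z(\boldsymbol x,u)$ over $\boldsymbol x\in I$. It depends only on the points in $I$, so the $D_I$ are independent. Minkowski's inequality gives the stated bound. ∎

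**Proof of Lemma 2.** For a family $\mathcal I$ of cells with total volume $V$, define $\Theta(\mathcal I)$ by summing over $\mathcal I$ only. This quantity is monotone and subadditive in $\mathcal I$. Since $\int w_I\,du=2h^p$, the triangle and Cauchy–Schwarz inequalities give

$$\Theta(\mathcal I)\le2V,\qquad \Theta(\mathcal I)^2\le2V\int\max_{I\in\mathcal I}w_I\,du\le2Vh^p(\Omega b+2). \tag{14}$$

The last inequality holds when the values of $f$ on these cells lie in an interval of length $b$. Taking all cells and $b=L$ proves the first two assertions.

Now let $s=p\ge2$, so that $\Omega h^p=K$. We may assume that $J$ is large. Call a cell *flat* if the oscillation of $f$ on it is at most $Jh^p$, and *steep* otherwise. On a cell $I$, the Taylor polynomial $P$ of $f$ of degree $p-1$, taken at any point of $I$, satisfies $|f-P|\le Ch^p$.

*Steep cells.* Here $\sup_I|P-u|\ge Jh^p/4$ for every $u$. We use the Remez inequality of Brudnyi & Ganzburg (1973): a nonzero polynomial $P_1$ of degree at most $p$ satisfies

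$$\lambda\{\boldsymbol x\in I:\ |P_1(\boldsymbol x)|\le\varepsilon\sup\nolimits_I|P_1|\}\le C\varepsilon^{1/p}\lambda(I).$$

It follows that $|f-u|\le J^{1/2}h^p$ on at most a fraction $CJ^{-1/(2p)}$ of $I$. On the rest of $I$, the integrand of $w_I(u)$ is at most $\Omega/J$. Hence $w_I(u)\le CKJ^{-1/(2p)}$ for all $u$. The integral of $\max_I w_I$ outside $[0,L]$ is at most $2h^p$. By (14), the steep cells contribute at most $CK^{1/2}J^{-1/(4p)}$.

*Flat cells.* Let $\mathcal F$ be their union. Equivalence of norms on polynomials gives

$$|D^\alpha f(\boldsymbol y)|\le CJh^{p-|\alpha|},\qquad \boldsymbol y\in\mathcal F,\quad 1\le|\alpha|\le p-1 .$$

Let $e_j$ be the function obtained by averaging the indicator of $\mathcal F$ over each dyadic cube of side $2^{-j}$. Put $\tau=\lfloor(2p)^{-1}\log_2J\rfloor$. The martingale $(e_j)$ has orthogonal increments and is bounded by 1. Therefore some $j$ with $j+\tau\le J/2$ satisfies

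$$\|e_{j+\tau}-e_j\|_2^2\le4\tau/J .$$

Call a dyadic cube $S$ of side $2^{-j}$ *good* if each of its dyadic subcubes of side $\delta=2^{-j-\tau}$ contains a flat cell. If $S$ is not good, then $e_{j+\tau}=0$ on one of these subcubes, and so

$$\int_S(e_{j+\tau}-e_j)^2d\lambda\ge2^{-p\tau}\int_Se_j^2\,d\lambda .$$

Sum over such cubes and apply the Cauchy–Schwarz inequality. The part of $\mathcal F$ outside the good cubes then has volume at most $(2^{p\tau}4\tau/J)^{1/2}\le2\tau^{1/2}J^{-1/4}$. By the first inequality in (14), it contributes at most $CJ^{-1/(4p)}$.

Every point $\boldsymbol x$ of a good cube $S$ lies within $p^{1/2}\delta$ of a point of $\mathcal F$. Also $\delta\ge h^{1/2}\ge Jh$. Expanding $\nabla f$ about that point gives

$$|\nabla f(\boldsymbol x)|\le C\sum_{i=1}^{p-1}Jh^{p-i}\delta^{i-1}+C\delta^{p-1}\le C\delta^{p-1}.$$

Since $p\ge2$, the oscillation of $f$ on $S$ is at most $C2^{-j}\delta^{p-1}\le C2^{-\tau}\lambda(S)$. Moreover $h^p\le2^{-\tau}\lambda(S)$. By (14), the cells in $S$ contribute at most $C\lambda(S)(K2^{-\tau})^{1/2}$. The sum over the good cubes is at most $CK^{1/2}J^{-1/(4p)}$, which proves (7). ∎

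**Proof of Theorem 1.** Lemma 1 and Minkowski's inequality give

$$\mathrm E\|\widehat G-\bar G_f\|_1\le\frac{Ce^{-K}+e^{C_1K}\Theta}{\Omega},\qquad \sum_I\mathrm E\|D_I\|_1^2\le\frac{4e^{2C_1K}h^p}{\Omega^2}.$$

By independence, every fixed function $\varphi$ with $|\varphi|\le1$ therefore satisfies

$$\mathrm E\Big|\int\varphi\,(\widehat G-\bar G_f)\,du\Big|\le\frac C\Omega\big(e^{-K}+e^{C_1K}h^{p/2}\big). \tag{15}$$

The same bounds hold for the objects marked by $^\circ$.

We have $K\le K^\circ$ and $h\le h^\circ\le n^{-1/(4s+2p)}$. If $K>1$, then (8) and Lemma 2 give $\Theta\le CK^{1/2}e^{-cK/c_0}$, with $c$ independent of $c_0$. If $K=1$, then $\Theta\le2$. We can thus fix $c_0$ so small that

$$e^{(C_1+1)K}\,\Theta\le C,\qquad e^{2(C_1+1)K^\circ}(h^\circ)^p\le n^{-c}. \tag{16}$$

The first term of $\mathcal M(f)$ now has bounded mean. By (15), the third has mean at most $Cn^{-c}\ln n$. Since $nh^p\ge1$, Rosenthal's inequality gives

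$$\big(\mathrm E|\tilde f(\boldsymbol x)-f(\boldsymbol x)|^{4q}\big)^{1/(4q)}\le C\{h^s+(nh^p)^{-1/2}\}\le Ch^s , \tag{17}$$

so the second term also has bounded mean. Hence $\mathrm E\mathcal M(f)\le C$. It remains to show that

$$d_q(\hat f_n,f)+d_{\ln}(\hat f_n,f)\le C\{1+\mathcal M(f)\}/\Omega. \tag{18}$$

Write $g=\hat f_n$ and $\mathcal M=\mathcal M(f)$, so that $\mathcal M(g)\le\mathcal M$. Consider the laws of $g(\boldsymbol U)+Y/\Omega$ and $f(\boldsymbol U)+Y/\Omega$. By the triangle inequality, their Wasserstein distances satisfy

$$W_1=\|\bar G_g-\bar G_f\|_1\le2\mathcal Me^{-K}/\Omega,\qquad W_{2q}\le\|g-f\|_{2q}\le2\mathcal MK/\Omega .$$

Apply Hölder's inequality to the difference of the quantile functions. With $\vartheta=1/(2q-1)$, it gives

$$W_q\le W_1^{\vartheta}W_{2q}^{1-\vartheta}\le2\mathcal Me^{-\vartheta K}K^{1-\vartheta}/\Omega\le C\mathcal M/\Omega .$$

Removing $Y/\Omega$ from both variables changes $W_q$ by at most $C/\Omega$. This proves (18) for $d_q$.

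For $d_{\ln}$, put $A(u)=\int_{-\infty}^u(G_g-G_f)\,dv$. Both $f$ and $g$ integrate to one, so $A$ vanishes outside $[0,L]$. Also $|A(u)|\le u$ for $u\ge0$. The identity $Q_f(u)=uG_f(u)+\int_u^\infty G_f\,dv$ yields

$$d_{\ln}(g,f)\le d_1(g,f)+\int_0^L|A(u)|\,\frac{du}u .$$

Let $\bar A(u)=\mathrm E_YA(u-Y/\Omega^\circ)=\int_{-\infty}^u(\bar G^\circ_g-\bar G^\circ_f)\,dv$. The measure $A''$ has total variation at most 2, and $\mathrm EY=0$. Hence $\|A-\bar A\|_1\le C(\Omega^\circ)^{-2}$. Using the third term of (9), we obtain

$$\int_0^L|A|\frac{du}u\le\frac1{\Omega^\circ}+\Omega^\circ\|A-\bar A\|_1+\int_{1/\Omega^\circ}^L|\bar A|\frac{du}u\le\frac{C+2\mathcal M}{\Omega^\circ}.$$

Since $d_1\le d_q$ and $\Omega^\circ\ge c\Omega$, inequality (18) follows. ∎

**Proof of Theorem 2.** We build a smooth pdf with many plateaus of distinct heights, in the spirit of Whitney (1935). On each plateau we place a testing problem of the kind introduced by Lepski *et al.* (1999). In this proof $K$, $h$ and $J$ are defined afresh.

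*Parameters.* In all cases $h=(K/n)^{1/(2s+p)}$ and $m=M^p$.

- If $s<p$, take $K=\lceil2\ln n\rceil+2$ and $M=\lfloor1/(4h)\rfloor$.
- If $s=p\ge2$, take $M=\lceil\ln n\rceil$ and $K=\lceil2\ln m\rceil+2$.
- Otherwise, take $M$ to be a large constant integer and $K=\lceil2\ln m\rceil+2$.

Then $h^s/K$ is of order $r_n$, we have $me^{-K/2}\le1/2$, and $Km^{-1/2}$ is as small as we please. Let $J\ge0$ be the integer with $1/8<2^JMh\le1/4$. When $s<p$, it equals zero.

*The staircase.* For $0\le k<2^J$ with binary expansion $k=\sum_j\epsilon_j2^j$, put $\nu(k)=\sum_j\epsilon_j2^{jp}$. Starting at the point $1/4$, lay out $2^J$ intervals of length $Mh$, numbered from zero. Separate interval $k-1$ from interval $k$ by a gap of length

$$\gamma_k=h\{\nu(k)-\nu(k-1)\}^{1/s}.$$

There are $2^{J-1-j}$ values of $k\ge1$ whose lowest nonzero digit is $\epsilon_j$, and for these $1\le\nu(k)-\nu(k-1)\le2^{jp}$. Consequently

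$$\sum_k\gamma_k\le2^{J-1}h\sum_{j<J}2^{j(p/s-1)}.$$

This is at most $2^JMh$ if $s>p$ or $s=p\ge2$. If $s=p=1$, every gap has length $h$, and if $s<p$ there are no gaps. In all cases the arrangement fits in $[1/4,3/4]$.

Let $g=h^s\nu(k)$ on interval $k$. Across a gap $[t_k,t_k+\gamma_k]$, let $g$ increase by $\gamma_k^s\,\phi((t-t_k)/\gamma_k)$. Here $\phi$ is a fixed smooth function increasing from 0 to 1, with $\phi'$ compactly supported in $(0,1)$. Extend $g$ by constants on both sides.

If $s<p$, then $g=0$. If $s\ge p$, then $0\le g\le h^s2^{Jp}\le1$, and $g'$ is a sum of the disjointly supported functions $\gamma_k^{s-1}\phi'((t-t_k)/\gamma_k)$. Since $s\ge1$ in this case, the Hölder norm of $g$ of order $s$ is bounded uniformly in $n$.

Take a smooth function $\chi$, compactly supported in $(0,1)^p$ and equal to 1 on $[1/4,3/4]^p$, and set

$$\Gamma(\boldsymbol x)=\chi(\boldsymbol x)\sum_{i=1}^p2^{i-1}g(x_i).$$

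A *plateau* is a product of $p$ of the intervals. The plateaus have total volume at least $8^{-p}$. On the plateau numbered $(k_1,\dots,k_p)$, the function $\Gamma/h^s$ equals the integer obtained by interlacing the binary digits of $k_1,\dots,k_p$. Distinct plateaus therefore give distinct integers.

*The hypotheses.* Cut each plateau into $m$ cubes $I$ of side $h$. Fix a nonzero smooth function $b$, compactly supported in $(0,1)^p$, with $\int b\,d\lambda=0$ and $|b|\le1/2$. Let $b_I$ be its copy on $I$, obtained by translating and scaling the argument. For $\xi_I\in[-1,1]$ define

$$f_\xi=1+a\Big(\Gamma-\int\Gamma\,d\lambda\Big)+ah^s\sum_I\xi_Ib_I .$$

If the constant $a\le1/e$ is small enough, every $f_\xi$ lies in $\mathcal H$, takes values in $[1/2,2]$, and is constant near the boundary.

Let $v_B$ be the height of the plateau $B$ when $\xi=0$. These heights differ by at least $ah^s$. Put $\Phi_B(v)=(ah^s/2-|v-v_B|)_+$. Then $\sum_B\pm\Phi_B$ is 1-Lipschitz for every choice of signs. The function $\Phi_B(f_\xi)$ vanishes on all other plateaus and does not depend on $\xi$ off the plateaus. Thus

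$$\int\Phi_B(f_\xi)\,d\lambda=c_B-ah^s\|b\|_1\lambda(B)\,\eta_B,\qquad \eta_B=\frac1m\sum_{I\subset B}|\xi_I|,$$

where $c_B$ does not depend on $\xi$. Define $\hat\eta_B$ by the same equation with $\int_0^1\Phi_B(\hat\varphi)\,dt$ on the left. It follows that

$$\|\hat\varphi-f_\xi^*\|_1\ge ah^s\|b\|_1\sum_B\lambda(B)\,|\hat\eta_B-\eta_B| . \tag{19}$$

*The prior.* There are distributions $\pi_0,\pi_1$ on $[-1,1]$ that have equal moments up to order $K$ and whose first absolute moments differ by $\Delta\ge c/K$. This is the dual form of Bernstein's theorem on polynomial approximation of $|t|$; see Lepski *et al.* (1999) and Cai & Low (2011). Independently for each plateau, choose $\pi_0$ or $\pi_1$ by a fair coin, and draw its variables $\xi_I$ independently from the chosen law.

We may assume that $0\le\hat\varphi\le2$. The sample may then be replaced by a Poisson process of intensity $2nf_\xi$, at a cost of at most $2e^{-cn}$ in risk. On a cube $I\subset B$, the likelihood ratio of $\xi_I=t$ to $\xi_I=0$ is

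$$\Lambda_t=\prod_i\{1+ah^st\,b_I(\boldsymbol X_i)/v_B\}.$$

Under $\xi_I=0$ we have $\mathrm E\Lambda_t\Lambda_{t'}=e^{\kappa tt'}$, where $\kappa=2na^2h^{2s+p}\|b\|_2^2/v_B\le a^2K$. Since the moments match,

$$\mathrm E\Big(\int\Lambda_t\,d(\pi_0-\pi_1)(t)\Big)^2\le4\sum_{k>K}\frac{\kappa^k}{k!}\le4\sum_{k>K}e^{-k}\le4e^{-K}.$$

The two laws of the data on one plateau are therefore within $me^{-K/2}\le1/2$ in total variation. The data elsewhere are independent of these data and of the coin. By the two-point inequality, $\hat\eta_B$ has mean absolute error at least $\Delta/4$ as an estimate of the first absolute moment of the chosen law. That moment differs from $\eta_B$ by at most $m^{-1/2}\le\Delta/8$ in mean.

Hence $\mathrm E|\hat\eta_B-\eta_B|\ge\Delta/8$, and (19) gives Bayes risk at least $ch^s/K$. Since $\|\cdot\|_q\ge\|\cdot\|_1$, the first inequality is proved.

*The function $Q_f$.* Given $\widehat Q$, choose $\hat\xi$ to minimize $\int|\widehat Q-Q_{f_{\hat\xi}}|\,du/u$. Then $d_{\ln}(f_{\hat\xi},f_\xi)$ is at most twice the loss of $\widehat Q$. If $\Phi$ is 1-Lipschitz with $\Phi(1)=0$, the function $\psi(t)=e^{-t}\Phi(e^t)$ is $C$-Lipschitz on $[-\ln2,\ln2]$, and

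$$\int\Phi(f_\xi)\,d\lambda=\int\psi(\ln f_\xi)\,f_\xi\,d\lambda .$$

Thus $d_1\le Cd_{\ln}$ on our family. The second inequality follows from the bound just proved, applied to $\hat\varphi=f_{\hat\xi}^*$. ∎

**Proof of Theorem 3.** We first show that $\mathrm P\{\mathcal M(f)>C\}\le n^{-c}$. The first and third terms of $\mathcal M(f)$ are seminorms of sums of independent functions. By the Efron–Stein inequality and the bound on $\sum_I\mathrm E\|D_I\|_1^2$, their variances are at most

$$Ce^{2(C_1+1)K}h^p\qquad\text{and}\qquad C(\ln n)^2e^{2C_1K^\circ}(h^\circ)^p .$$

Both are at most $n^{-c}$ by (16). The $2q$th power of the second term is a sum of independent contributions of the cells. By (17), its mean is at most $C$ and its variance is at most $Ch^p$. Chebyshev's inequality proves the claim.

Write $d=d_q+d_{\ln}$. Consider the grid of points $\sigma\in[s_0/2,s_1]$ of the form $p+j/\ln n$ with $j\in\mathbb Z$. For $\sigma\le s$ we have $\mathcal H(s,L)\subset\mathcal H(\sigma,pL)$.

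Split the sample into a fixed large number of equal batches. For each $\sigma$, compute the estimator for $\mathcal H(\sigma,pL)$ on every batch, and let $\Omega_\sigma$ be the corresponding value of $\Omega$. If $\sigma\le s$, then by (18) each of these estimates is within $C/\Omega_\sigma$ of $f$ with probability at least $1-n^{-c}$.

As in Nemirovski & Yudin (1983), let $\hat f_\sigma$ be an estimate that lies within $2C/\Omega_\sigma$ of more than half of them. If there is none, take the first. With enough batches, the event

$$d(\hat f_\sigma,f)\le\varepsilon_\sigma:=3C/\Omega_\sigma\quad\text{for all grid points }\sigma\le s \tag{20}$$

has probability at least $1-1/n$.

We now apply the method of Lepski (1990). Let $\hat\sigma$ be the largest grid point such that

$$d(\hat f_\sigma,\hat f_{\sigma'})\le\varepsilon_\sigma+\varepsilon_{\sigma'}\quad\text{for all }\sigma,\sigma'\le\hat\sigma .$$

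Among $\sigma\le\hat\sigma$, output the $\hat f_\sigma$ with the smallest $\varepsilon_\sigma$.

Let $\sigma_*$ be the largest grid point not exceeding $s$. On the event (20) we have $\hat\sigma\ge\sigma_*$, so the output is within $3\varepsilon_{\sigma_*}$ of $f$. Now $s-\sigma_*<1/\ln n$, and $\sigma_*=p$ when $s=p$. Hence (5) and (8) give $\varepsilon_{\sigma_*}\le Cr_n$. The loss is bounded, so the complement of (20) contributes at most $C/n$. ∎

**Proof of the Corollary.** The identification of Section 3 preserves $G_f$ and $Q_f$. It carries $f$ to a function with Hölder norm at most $C$ on each of the $2p+2$ cubes. The proofs of Lemmas 1 and 2 use only this bound, so they apply on each cube with different constants. Summing over the cubes, the proofs of Theorems 1 and 3 then go through unchanged.

For the lower bounds, construct $\Gamma$ and the $b_I$ on one cube and extend them by zero. Their supports lie in a fixed compact subset of its interior. Extending radially and applying a smooth cutoff near the sphere shows that $f_\xi\in\mathcal H(s,L)$ for small $a$. The remainder of the proof of Theorem 2 changes only by constant factors. ∎
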